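# Euclidean Minimum Spanning Trees Within a Polylogarithmic Factor of the Shortest Triangle-Inequality Proof, for Data of Bounded Expansion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree-based algorithms for the exact Euclidean minimum spanning tree (EMST) evaluate some distances and use them to exclude the remaining edges. We determine how much of this work an individual input requires. Let cert(S) be the smallest number of distances from which the EMST of an N-point set S follows by the triangle inequality, where the proof may use arbitrary auxiliary points. We give a deterministic algorithm that computes the exact EMST in time (c log N)^{O(1)} · cert(S). Here c is the expansion constant, a distance costs unit time, and no constant depends on the ambient dimension.

For bounded c, the algorithm is therefore within a polylogarithmic factor of every triangle-inequality algorithm on every input, although it only measures distances between data points. In fixed dimension it also matches pruning by boxes with randomly oriented axes, up to a factor of the same form. We characterize cert(S) by a covering number, again up to such a factor. Finally, in every fixed dimension, the algorithm runs in near-linear time with high probability on samples from any bounded density with bounded support, connected or not.

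## 1. INTRODUCTION

Given a set S of N points in R^d, the EMST problem asks for a shortest tree that connects them. The tree encodes the single-linkage, or friends-of-friends, clustering of S at all scales. On large data sets it is usually computed with a spatial tree that discards most pairs of points without examining them.

**Adaptive Analysis.** March, Ram and Gray [19] introduced the DualTreeBoruvka algorithm and proposed to analyze the EMST through properties of the input. They argued that the cost of an instance is set by the number of distances needed to tell tree edges from other edges. They approximated this number with three expansion constants and suggested that the resulting bound might be optimal.

We work with the number itself. A *triangle-inequality algorithm* evaluates distances among the data points and any auxiliary points it chooses. It outputs a tree that is minimum in every metric consistent with the values seen. This covers pruning with cover trees, ball trees with any centers, vantage points and pivot tables. The choices may be made with full knowledge of the input and of the answer. We ask whether a single algorithm can keep up with all of these on every input.

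**Our Contribution.** We give such an algorithm, TileBoruvka. Distances between data points cost unit time, which hides a factor of O(d) when they are computed from coordinates.

- **Optimality on every instance, against this class.** If some triangle-inequality algorithm finishes on S after k distance evaluations, then TileBoruvka takes time (c log N)^{O(1)} (N + k) (Theorem 5.1). In fixed dimension a similar bound holds against the expected work of kd-tree DualTreeBoruvka with random axes (Theorem 6.1).
- **A characterization of difficulty.** The size of the shortest triangle-inequality proof agrees, up to a factor (c log N)^{O(1)}, with a covering number W(S) (Theorems 5.5 and 5.6).
- **Polynomial speedups.** In every fixed dimension, the algorithm is near-linear with high probability on samples from any bounded density on a bounded set or a compact Lipschitz hypersurface (Theorem 6.2). It is also near-linear on some sets of bounded expansion where every triangle-inequality algorithm without auxiliary points is quadratic (Proposition 6.3).

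TileBoruvka uses a Euclidean identity, so it does not itself belong to the class that it matches. We do not claim optimality against arbitrary computation with coordinates, and Proposition 6.4 shows that this distinction is real. Our exponents are large and we report no experiments.

**Paper Outline.** Section 2 reviews earlier work and Section 3 defines the parameters. Section 4 gives the algorithm and Section 5 analyzes it. Section 6 derives consequences, and Section 7 concludes.

## 2. RELATED WORK

**Euclidean MST Algorithms.** Agarwal et al. [2] reduced the EMST to bichromatic closest pairs. Their method has exponent 2 − 2/(⌈d/2⌉+1); see also Chan and Zheng [9]. Cheng, Mo and Ding [10] recently obtained near-linear expected time in R³. Near-linear bounds are known for uniform samples from a cube [11, 15]. The analysis of COBRA [22] treats densities bounded above and below on a convex set in dimensions two and three.

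**Intrinsic Dimension.** The bound of [19] rests on cover trees [5], and Elkin and Kurlin [13] found gaps in its proof. In general metrics of constant doubling dimension, the exact MST needs Ω(N²) distances [3]. Höckendorff et al. [16] give tight bounds for approximating it. These results concern the worst input with given parameters.

**Instance Optimality.** Comparing an algorithm with the shortest proof of its answer is the approach of Demaine, López-Ortiz and Munro [12]. Afshani, Barbay and Chan [1] give instance-optimal algorithms for several other geometric problems, and Baran and Demaine [4] treat the nearest point on a black-box curve.

**Techniques.** Several ingredients come from earlier work.

- Combining Borůvka steps with well-separated pairs is due to Callahan and Kosaraju [8].
- The bounds implied by a partial table of distances (Lemma 5.3) go back to Shasha and Wang [23].
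- Our expansion in mixed differences is that of sparse grids [7]. Pairing small cells with large ones recalls butterfly methods [20].
- Refining where a lower bound is too small is the principle of Lipschitz optimization [24].
- Lower bounds for Steiner spanners [18, 6] use the fact that a nearly straight path contains nearly parallel edges. Lemma 5.4 is a form of this fact that accounts for all scales at once.

## 3. PROPERTIES OF THE DATA

The points of S are distinct and N ≥ 2. Distances may be tied. We use a real RAM that can round to a power of two.

**Expansion Constant.** Let Ball(p,r) be the set of data points within distance r of p.

**Definition 1.** The *expansion constant* [17] is the least c ≥ 2 with |Ball(p,2r)| ≤ c|Ball(p,r)| for all p ∈ S and r > 0.

The *doubling constant* is the least λ ≥ 2 such that each Ball(p,r), p ∈ S, is covered by λ balls of radius r/2 centered in S.

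The *scale count* is the least h ≥ 2 such that, for every p ∈ S, the quantity ⌊log₂|p−q|⌋ takes at most h values over q ∈ S∖{p}.

We write **O\*(X)** for (λh)^{O(1)}·X, with absolute constants. Always λ = 2^{O(d)}. Also h ≤ log₂Δ + 2, where Δ is the ratio of the largest distance to the smallest. The following standard facts [14, 5] show that O\*(X) ≤ (c log N)^{O(1)} X.

**Lemma 3.1.** *λ ≤ c⁴ and h = O(c² log N).*

*Proof.* Take a maximal subset of Ball(p,r) with mutual distances above r/2. The balls Ball(q,r/4) around its points are disjoint subsets of Ball(p,2r) ⊆ Ball(q,4r). Each holds at least a c⁻⁴ fraction of Ball(p,2r), so there are at most c⁴ of them.

If |p−q| = r, then Ball(q,r/2) and Ball(p,r/4) are disjoint subsets of Ball(p,2r), and Ball(p,r/4) ⊆ Ball(q,2r). Hence |Ball(p,2r)| ≥ (1+c⁻²)|Ball(p,r/4)|. Apply this at every fourth occupied scale around p. ∎

**Lemma 3.2.** *Let t ≥ 2, and let z be any point of a Euclidean space containing S.*

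*(a) A subset of S within distance tr of z, with mutual distances above r/t, has λ^{O(log t)} points.*

*(b) There are O(h log t) powers of two r for which two data points lie within tr of z and at least r/t apart.*

*Proof.* For (a), apply the doubling property O(log t) times. For (b), let z′ be the data point nearest to z. One of the two points has distance between r/(2t) and 2tr from z′. ∎

**Certificates.** The next definition measures the shortest triangle-inequality proof.

**Definition 2.** A *certificate* is a finite connected graph G whose vertices are the points of S and any further points of a Euclidean space containing R^d. It must contain a spanning tree T of S with the following property. In every metric on the vertices of G that gives each edge of G its Euclidean length, T is a minimum spanning tree of S. Let cert(S) be the least number of edges in a certificate.

Clearly cert(S) ≥ N−1. If a triangle-inequality algorithm evaluates k distances on S, then cert(S) ≤ k + N − 1. To see this, add its output tree to the evaluated pairs and keep the connected component containing S.

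**Gaps.** Let u(x,y) be the length of the longest edge on the path from x to y in a minimum spanning tree. Equivalently, u(x,y) is the least possible longest edge over all paths from x to y through S. Define

s(x,y) = |x−y| − u(x,y),  γ(x,y) = |x−y|² − u(x,y)².

Both are nonnegative, and

s|x−y| ≤ γ ≤ 2s|x−y|.  (1)

**Intuition.** To exclude the edge xy, one must know its length to within s(x,y). A conventional dual-tree algorithm refines both cells until their diameters are about s. However, on a product of cells of diameters ρ and σ, the squared Euclidean distance is a function of x plus a function of y, up to an error of 2ρσ. It is therefore enough to make the *product* of the diameters smaller than γ. We will show that auxiliary points give a triangle-inequality proof this same saving and essentially nothing more.

## 4. TILE BORUVKA ALGORITHM

**The Cover Tree.** We use a cover tree [5] in which each point appears once. A point p has a weight w(p) and, unless it is the root, a parent p̂. The first point is the root and has weight ∞.

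Insert the other points one at a time. The parent of x is the nearest earlier point p satisfying |x−p| ≤ w(p)/2. The weight w(x) is |x−p| rounded up to a power of two. The tree has three properties.

1. *Covering:* w(p)/2 < |p−p̂| ≤ w(p), and w(p̂) ≥ 2w(p).
2. *Separation:* |p−q| > min(w(p),w(q))/2 for p ≠ q.
3. *Descendants:* every descendant of p is within w(p) of p.

For separation, let q precede p. Either |p−q| > w(q)/2, or q was an eligible parent and |p−q| ≥ |p−p̂| > w(p)/2. The third property follows from a geometric sum.

Let Near_t(z) be the set of non-root points p with |p−z| ≤ t·w(p). Apply Lemma 3.2(a) to the points of each weight, and Lemma 3.2(b) to the pairs p, p̂. For every z and t ≥ 1 this gives

|Near_t(z)| ≤ λ^{O(log 2t)} h.  (2)

The children and the non-root ancestors of x lie in Near₁(x). Thus the maximum degree and the height H are O\*(1), and consequently log N = O\*(1).

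Together with the root, Near_t(z) is closed under taking parents. For a data point z and constant t, it can therefore be listed by a search from the root in O\*(1) time. In particular, the tree is built in O\*(N) time.

**Blocks.** Fix K = 2⁸ and M = 2¹⁶. For a power of two r, let x[r] be the lowest ancestor of x with weight above r, possibly x itself. If w(a) > r, the *cell* {x : x[r] = a} is a subtree rooted at a. Its other points have weight at most r and lie within 2r of a.

A *block* is specified by a power of two r and points a, b of weight above r such that ℓ = |a−b| lies in [Mr, 3Mr]. We denote it by the ordered pair (A,B) of their cells, and write δ = dist(A,B). Both cells have diameter below δ. For x ∈ A and y ∈ B,

0.99ℓ ≤ |x−y| ≤ 1.01ℓ  and  u(x,y) ≤ δ.  (3)

The second bound comes from a path through the closest pair of the block.

**Lemma 4.1.** *Every ordered pair of distinct data points lies in a block. For any point z, only O\*(1) blocks satisfy |z−a| ≤ 3ℓ. The sum of |A|+|B| over all blocks is O\*(N), and the blocks can be listed in that time.*

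*Proof.* Given x ≠ y, take the largest r with |x[r]−y[r]| ≥ Mr. Since |x[r]−x[2r]| ≤ 2r, and likewise for y, we get |x[r]−y[r]| ≤ 2Mr+4r ≤ 3Mr. This gives a block containing (x,y).

The second claim follows from Lemma 3.2. Part (b) bounds the choices of r, and part (a) bounds the choices of a and b. Taking z ∈ S then bounds the total size. Finally, a is the root or lies in Near_{3M}(b), and each pair a, b admits O(1) values of r. ∎

**Tiles.** Fix a block. A *tile* is a pair (p,q) ∈ (A∖{a}) × (B∖{b}), and its *weight* is w(p)w(q). Its value is

g(p,q) = |p−q|² − |p−q̂|² − |p̂−q|² + |p̂−q̂|² = −2⟨p−p̂, q−q̂⟩.

Four distances determine g(p,q), and |g(p,q)| ≤ 2w(p)w(q).

For x ∈ A, let P(x) be the path from x up to a, with a excluded. Define P(y) for y ∈ B in the same way. The *tiles of (x,y)* are the at most H² elements of P(x) × P(y). Telescoping gives

|x−y|² = |x−b|² + |a−y|² − |a−b|² + Σ_{(p,q) ∈ P(x)×P(y)} g(p,q).  (4)

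**Definition 3.** A set Z of tiles *resolves* the block if, for every (x,y) ∈ A×B, the tiles of (x,y) outside Z have total weight at most γ(x,y)/50. Let m(A,B) be the least size of such a set. The *tile number* of S, for the given cover tree, is

W(S) = N + Σ_{blocks} m(A,B).

**New Algorithm.** The outer loop is Borůvka's. For a component C of the current forest, let 𝓑(C) be the set of blocks with A ⊆ C and B ∩ C = ∅.

```
Algorithm 1  TileBoruvka(S)
  build the cover tree and the blocks; start with the empty forest
  while there is more than one component:
      for each component C: e(C) = FindShortestEdge(C)
      add the edges e(C) one at a time, skipping any that closes a cycle
```

Let F be the squared length of a shortest edge xy leaving C, with x ∈ C. Any block containing (x,y) belongs to 𝓑(C). Otherwise A or B would contain a shorter edge leaving C. So F is the least squared distance among the pairs of 𝓑(C).

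For each such pair the tree path between its points leaves C, so u(x,y)² ≥ F. Hence

γ(x,y) ≤ |x−y|² − F.  (5)

From now on, a pair or a tile is always taken together with its block.

Each tile is *open* or *closed*, and all start closed. To *open a pair* is to open all its tiles and compute their values. A closed tile (p,q) is on the *frontier* if q̂ = b or (p,q̂) is open.

Let est(x,y) be the right side of (4) with the sum restricted to open tiles. Let err(x,y) be four times the total weight of the frontier tiles of (x,y). Let R(x,y) be the total weight of its closed tiles.

For fixed p, the closed tiles (p,q) of the pair occupy a lower segment of P(y), and exactly the top one is on the frontier. Weights at least halve along P(y). Therefore 2R ≤ err ≤ 4R, and est differs from |x−y|² by at most err. Put lo = est − 5·err and up = est + err. Then

|x−y|² − 6·err ≤ lo ≤ |x−y|² − 4·err,  |x−y|² ≤ up ≤ |x−y|² + 2·err.  (6)

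These quantities depend only on which tiles of (x,y) are open.

```
Algorithm 2  Sweep(threshold τ, budget μ)
  count = 0
  for each block (A,B) in 𝓑(C), and each x in A in depth-first order:
      while some y in B has lo(x,y) < τ:
          if count = μ: return failure
          open the pair (x,y); count = count + 1
  return success

Algorithm 3  FindShortestEdge(C)
  for μ = 1, 2, 4, ...:
      close all tiles
      repeat H² + 1 times:
          U = the minimum of up over 𝓑(C), attained at (x₀,y₀)
          X = { 2^j w(p)w(q) : (p,q) on the frontier, 3 ≤ j ≤ 4 + log₂H }
          if Sweep(U, μ) succeeds: return (x₀,y₀)
          binary search X for the least t at which Sweep(U − t, μ) succeeds
```

Tiles opened by a sweep stay open until μ changes, even if the sweep fails. The binary search is run only for the tiles that it opens. The algorithm needs none of c, λ, h or W. We write m_C for the sum of m(A,B) over 𝓑(C), and n_C for the sum of |A|+|B|.

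**Lemma 4.2.** *If Sweep(τ,μ) succeeds, then τ ≤ F. If τ ≤ F and μ ≥ m_C, then it succeeds.*

*Proof.* The first claim holds because lo(x,y) ≤ |x−y|².

For the second, fix a smallest resolving set in each block. Suppose that lo(x,y) < τ ≤ F and that every tile of (x,y) in the resolving set is already open. By (6), Definition 3 and (5),

|x−y|² − F < 6·err ≤ 24R ≤ (24/50)(|x−y|² − F).

This is impossible, since |x−y|² ≥ F. So each iteration opens a new tile of a resolving set, and there are at most m_C iterations. ∎

**Theorem 4.3.** *FindShortestEdge(C) returns a shortest edge leaving C, at the latest during the first budget μ ≥ m_C. TileBoruvka returns a minimum spanning tree.*

*Proof.* A returned pair satisfies |x₀−y₀|² ≤ U ≤ F, so it is a shortest edge.

Now let μ ≥ m_C, so that a sweep succeeds exactly when τ ≤ F. Fix an optimal pair (x\*,y\*). Let e be its value of err at the start of a repetition. By (6), F ≤ U ≤ F + 2e. If e = 0, the procedure returns.

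Suppose e > 0, and let w\* be the largest weight of a frontier tile of this pair. The pair has at most H frontier tiles, so 4w\* ≤ e ≤ 4Hw\*. Hence X contains the power of two t in [2e, 4e). At the start of the repetition,

lo(x\*,y\*) ≤ F − 4e < U − t ≤ F.

Unless the procedure returns, the binary search performs a successful sweep with threshold at least U − t. So lo(x\*,y\*) has changed, and a new tile of this pair has been opened. This can happen at most H² times.

For the outer loop, direct each chosen edge away from the component that chose it. Each connected piece of the resulting graph on components has one cycle, and one edge of that cycle is skipped. What remains is a tree directed toward a root. If its edges are added from the root outward, each is a shortest edge leaving a current component. The forest thus stays inside a minimum spanning tree. Each round at least halves the number of components. ∎

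## 5. RUNTIME ANALYSIS

**Theorem 5.1.** *For every set S of N points in R^d, with unit-cost distances, TileBoruvka runs in time*

(λh)^{O(1)} · cert(S) ≤ (c log N)^{O(1)} · cert(S).

*The constants are absolute, and only distances between points of S are evaluated.*

*Proof.* Preprocessing takes O\*(N) time, as does forming the sets 𝓑(C) in one round. In each round a block belongs to at most one 𝓑(C). There are O\*(1) rounds, so Lemma 5.2 below gives total time O\*(W(S)). Theorem 5.5 gives W(S) = O\*(cert(S)). The last inequality is Lemma 3.1. ∎

**Lemma 5.2.** *FindShortestEdge(C) runs in time O\*(n_C + m_C).*

*Proof.* Let χ(p,q) equal g(p,q) on open tiles, −20w(p)w(q) on frontier tiles, and zero elsewhere. For each p, store its open and frontier tiles in a search tree. If k tiles are open in a block, the block has O\*(|A|+k) frontier tiles.

During the depth-first traversal of A, with current point x, maintain for q ∈ B the numbers

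v(q) = Σ_{p∈P(x)} χ(p,q),  φ(q) = v(q) + min( |a−q|², min_{q′ a child of q in B} φ(q′) ),

with v(b) = 0. Then the minimum of lo(x,y) over y ∈ B is |x−b|² − |a−b|² + φ(b). A minimizer is found by descending from b.

Changing one v(q) costs O\*(1), because only q and its ancestors need repair. Each stored tile (p,q) causes one change when p is entered and one when p is left. Opening a pair changes O\*(1) values of χ.

A sweep that starts with k open tiles in total therefore costs O\*(n_C + k + μ). The same traversal, with +4 in place of −20, finds U.

Since log|X| = O\*(1), there are O\*(1) sweeps for each budget μ. Together they open O\*(μ) tiles and cost O\*(n_C+μ), including the time to sort X. By Theorem 4.3 the last budget is O(1+m_C), and there are O\*(1) budgets. ∎

**The Geometry of a Certificate.** Fix a certificate G with tree T.

**Lemma 5.3.** *For distinct x, y ∈ S, there is an edge vv′ of G, together with walks in G from v to x and from y to v′, such that the two walks have total length at most |v−v′| − u(x,y).*

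*Proof.* Take 0 < t < u(x,y). Add to G an edge xy of length t, and consider the shortest-path metric. If this metric preserved all edge lengths of G, then T would not be minimum in it, contrary to Definition 2.

So some edge vv′ is shortened. The shorter path must use the new edge, because all other lengths are Euclidean. Let t increase to u(x,y), and use the finiteness of G. ∎

Fix x ≠ y and write L = |x−y|. Call (ρ,σ) ∈ (0,∞)² *guided* if some edge of G has both of these properties:

- one of its endpoints is within L of x or of y;
- its supporting line passes within ρ of x and within σ of y.

**Lemma 5.4 (Area Bound).** *The set of unguided (ρ,σ) has area at most 64γ(x,y).*

*Proof.* Join the two walks of Lemma 5.3 by the segment xy. This gives a polygonal path from v to v′ of length at most |v−v′| + s, where s = s(x,y). Let ω be its unit tangent, and let ω₀ be the unit vector from v to v′. Integrating along the path,

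∫ |ω−ω₀|² = 2(length − |v−v′|) ≤ 2s.

Prolong the path backward from v along the line vv′, with tangent ω₀. The integral does not change.

For 0 ≤ t < L, let z(t) be the point at arc length t before x. Let ω(t) be the forward tangent there, taken as a right-continuous step function of t. The line Λ_t through z(t) in direction ω(t) supports an edge of G with an endpoint within t of x.

Put ν = (y−x)/L and θ(t) = |ω(t)−ν|. The segment xy is part of the path, so

∫₀^L θ² ≤ 2∫₀^L |ω(t)−ω₀|² dt + 2L|ν−ω₀|² ≤ 4s.

Let I(σ) be the integral of θ over those t ∈ [0,L) with θ(t) > σ/(2L). By Fubini's theorem,

∫₀^∞ I(σ) dσ = 2L ∫₀^L θ² ≤ 8sL.

We claim that (ρ,σ) is guided whenever 4I(σ) ≤ ρ ≤ σ. The function θ cannot exceed σ/(2L) everywhere, since then I(σ) > σ/2. Let t be the first point with θ(t) ≤ σ/(2L). We have x = z(t) + ∫₀^t ω, so the point z(t) + tω(t) of Λ_t has distance from x at most

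∫₀^t (θ(t)+θ(t′)) dt′ ≤ 2I(σ) ≤ ρ/2.

Moving a further distance L along Λ_t gives a point within ρ/2 + Lθ(t) ≤ σ of y. This proves the claim.

The unguided pairs with ρ ≤ σ therefore have area at most ∫4I ≤ 32sL. The part of the path after y gives the same bound for σ ≤ ρ. Finally, sL ≤ γ by (1). ∎

**Theorem 5.5.** *W(S) = O\*(cert(S)).*

*Proof.* Call an edge of G *relevant* to a block if it has an endpoint within 3ℓ of a and its line Λ passes within ℓ/100 of both a and b. By Lemma 4.1, each edge is relevant to O\*(1) blocks. It suffices to resolve each block with O\*(1) tiles per relevant edge.

*Anchors.* For a relevant edge, let J be the segment of Λ within ℓ/100 of a. Let f(z) = dist(z,B). From any point of J, every point of B is seen within 60° of the direction of Λ toward b. So each distance to a point of B decreases along J at rate at least 1/2, and so does f. Hence

|z−z′| ≤ 2|f(z)−f(z′)|  for z, z′ ∈ J.  (7)

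Let z_A minimize |f−δ| on J, and define z_B symmetrically. Let Z consist of the tiles in Near_{6K}(z_A) × Near_{6K}(z_B), over all relevant edges. By (2), each edge contributes O\*(1) tiles.

We show that Z resolves the block. Fix (x,y) ∈ A×B, with gaps s and γ. Each of its tiles (p,q) is of at least one of three kinds.

*Thin tiles: w(p) < s or w(q) < s.* On P(x), the weights below s sum to at most 2s. On P(y), all weights sum to at most 2r ≤ 2ℓ/M. The same holds with x and y exchanged. By (1) and (3), the thin tiles have total weight at most

8sℓ/M ≤ 9γ/M.  (8)

*Unguided tiles: (Kw(p), Kw(q)) is unguided.* Then the whole rectangle (Kw(p)/2, Kw(p)] × (Kw(q)/2, Kw(q)] is unguided. These rectangles are disjoint, because the weights along a path are distinct powers of two. By Lemma 5.4, these tiles have total weight at most 256γ/K² = γ/256.

*All other tiles lie in Z.* Take an edge that guides (Kw(p), Kw(q)). Since (K+2)r < ℓ/100, the edge is relevant, and the projection x̄ of x on its line lies in J. By (3),

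0 ≤ f(x) − δ ≤ |x−y| − u(x,y) = s ≤ w(p).

Thus |f(x̄)−δ| ≤ (K+1)w(p). The same bound holds at z_A, by its choice. Now (7) gives |x̄−z_A| ≤ 4(K+1)w(p), and

|p−z_A| ≤ |p−x| + |x−x̄| + |x̄−z_A| ≤ (5K+5)w(p) ≤ 6Kw(p).

Symmetrically, q ∈ Near_{6K}(z_B).

The tiles of (x,y) outside Z therefore weigh at most (9/M + 1/256)γ ≤ γ/50. ∎

**The Converse.** Resolving sets can also be turned into certificates.

**Theorem 5.6.** *cert(S) = O\*(W(S)), using auxiliary points in R^d only.*

*Proof.* In each block take a smallest resolving set. Close it under passing to ancestors within the cells, in either coordinate, and add {a}×B and A×{b}. The resulting set Z has size O\*(m(A,B)+|A|+|B|).

Assign a pivot to each tile (p,q). If w(p) ≤ w(q), the pivot is p + κ(p−q), where κ = w(p)/w(q). Otherwise exchange the roles of p and q.

A *corner* of (x,y) is one of its tiles (p,q) ∉ Z for which (p̂,q) and (p,q̂) lie in Z. Because Z is closed under ancestors, the corners can be listed as (p₁,q₁),…,(p_k,q_k), with w(p_j) strictly increasing and w(q_j) strictly decreasing. Let z₁,…,z_k be their pivots, and put z₀ = x and z_{k+1} = y.

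Let G consist of a minimum spanning tree T and all edges z_j z_{j+1}, over all pairs and blocks.

*Size.* Associate the edge z_j z_{j+1} with the pair (p̂_j, q̂_{j+1}), reading p̂₀ as x and q̂_{k+1} as y. This pair lies in Z. Otherwise, passing to ancestors would lead to a corner with index both greater than j and less than j+1.

The data points that define z_j and z_{j+1} are the members of this pair, their children or their ancestors. So each element of Z accounts for O\*(1) edges.

*Validity.* Let L = |x−y| and ν = (y−x)/L. Let i be the last index with w(p_i) ≤ w(q_i), or zero if there is none. For 1 ≤ j ≤ i,

z_j = x − κ_j(y−x) + ξ_j,  where |ξ_j| ≤ 3w(p_j).

Set κ₀ = 0 and ξ₀ = 0. Then κ_j ≥ 4κ_{j−1} and |ξ_j−ξ_{j−1}| ≤ 4.5w(p_j). The component of z_{j−1} − z_j along ν is therefore

π_j ≥ (3/4)κ_j L − 4.5κ_j w(q_j) ≥ κ_j L/2.

It follows that

|z_{j−1}−z_j| ≤ π_j + (4.5w(p_j))²/(2π_j) ≤ π_j + 21w(p_j)w(q_j)/L.

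The symmetric estimate holds on the path from y to z_{i+1}. Also |z_i−z_{i+1}| ≥ ⟨z_{i+1}−z_i, ν⟩.

Subtract the lengths of the two paths from the length of the edge z_i z_{i+1}. The corners have total weight at most γ/50. In every metric consistent with G, the distance from x to y is thus at least

L − 21γ/(50L) ≥ L − s = u(x,y),

by (1). This holds for all pairs, so T is minimum in every such metric. ∎

## 6. CONSEQUENCES & EXAMPLES

**kd-Trees.** Pruning with boxes uses coordinates, so it needs a separate argument. Fix orthogonal axes. A *box certificate* is a family of pairs (Q,Q′) of closed axis-parallel boxes, possibly single points. For all distinct x, y ∈ S, some member must contain one of the two points in Q and the other in Q′, and satisfy dist(Q,Q′) ≥ u(x,y). Let box(S) be the least size of such a family.

When distances are distinct, as assumed in [19], the evaluated point pairs and distance-pruned node pairs of kd-tree DualTreeBoruvka form a box certificate. Indeed, consider the component that selects the longest edge on the tree path from x to y. No other edge of that path leaves it, so it contains exactly one of x and y. In that round, the pair is either evaluated or pruned against a bound of at least u(x,y).

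**Theorem 6.1.** *For fixed d and uniformly random axes, W(S) = O\*(N + E[box(S)]), with constants depending on d. The running time of TileBoruvka obeys the same bound.*

*Proof.* Choose ε = ε(d) ∈ (0,1) so that, with probability at least 1/2, all coordinates of a fixed unit vector have absolute value at least ε. Take O(log N) independent systems of axes. By the union bound and Markov's inequality, some outcome has two properties. Every direction between data points has all its coordinates this large in one of the systems. The smallest box certificates of the systems have total size O(log N)·E[box(S)].

For each of their box pairs, in both orders, choose closest points z ∈ Q and z′ ∈ Q′. Put t = 1+2/ε². In a block, take the tiles in Near_t(a) × Near_t(b). Also take those in Near_t(z) × Near_t(z′) whenever |z−a| ≤ 3ℓ. Lemma 4.1 and (2) give the required total size.

Fix (x,y) in the block and let L = |x−y|. Take suitable axes and a box pair that serves (x,y). Let g_i be the gap between the boxes in coordinate i. Then 0 ≤ g_i ≤ |x_i−y_i| and Σ(|x_i−y_i|² − g_i²) ≤ γ. Hence

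Σ(|x_i−y_i| − g_i) ≤ γ/(εL) ≤ 2s/ε.

If s < ε²L/2, all g_i are positive. The points z, z′ are then the facing corners of the boxes, and |x−z| + |y−z′| ≤ 2s/ε < L. If s ≥ ε²L/2, then |x−a| and |y−b| are at most L ≤ 2s/ε².

In both cases, every tile of (x,y) with w(p), w(q) ≥ s has been taken. The remaining tiles are thin, and (8) applies. ∎

**Random Data.** The next result needs no connectivity of the support and no lower bound on the density.

**Theorem 6.2.** *Fix d ≥ 2, a number k ∈ [d−1, d], and a distribution on R^d with bounded support. Suppose that, for all t ≤ 1, the support is covered by O(t^{−k}) balls of radius t, and every ball of radius t has mass O(t^k). With probability 1 − O(1/N), TileBoruvka runs in time N(log N)^{O(1)} on N independent samples. The exponent depends on d.*

The case k = d covers bounded densities on bounded sets. The case k = d−1 covers bounded densities on compact Lipschitz hypersurfaces.

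*Proof.* Scale the support to diameter at most one, and put r₀ = N^{−1/k}. With probability 1 − O(1/N), all distances are at least N^{−3/k} and every ball of radius r₀ holds O(log N) points. This follows from the union and Chernoff bounds. Then λ = O(1), and h, H and the number of distinct weights are O(log N). Write ≲ for inequality up to polylogarithmic factors. It suffices to show W ≲ N.

Put Γ = 50H². Any block is resolved by the set

{ (p,q) : (p,q) is a tile of some (x,y) with γ(x,y) < Γw(p)w(q) },  (9)

because each of the at most H² omitted tiles of a pair weighs at most γ/Γ.

Blocks with r < r₀ have |B| ≲ 1, so together they contribute ≲ N. Consider a block with r ≥ r₀. Split (9) into ≲ 1 classes according to the two weights. In one class put ρ = max(w(p),r₀) and σ = max(w(q),r₀). By symmetry, assume ρ ≤ σ.

Choose a witnessing pair (x,y) for each tile of the class. By (3), |x−y|² ≤ δ² + Γρσ. As in Minty's parametrization of monotone sets [21], map the pair to

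z = (1−α)x + αy,  where α = ρ/(ρ+σ) ≤ 1/2.

Take a grid of side ρ with one axis along b−a.

*Each grid cube receives ≲ 1 tiles.* Two witnesses satisfy |x−y′|² + |x′−y|² ≥ 2δ², which gives ⟨x−x′, y−y′⟩ ≥ −Γρσ. Consequently

|x−x′|²/ρ² + |y−y′|²/σ² ≤ 4|z−z′|²/ρ² + 2Γ.

For one cube, the points p thus lie in a ball of radius ≲ ρ, and the points q in a ball of radius ≲ σ. There are ≲ 1 of each. This follows from separation if their weight is at least r₀, and from the occupancy bound otherwise.

*Only ≲ (r/ρ)^{d−1} cubes are used.* We have

δ − α|x−y| ≤ dist(z,B) ≤ (1−α)|x−y|  and  0 ≤ |x−y| − δ ≤ Γρ.

So dist(z,B) is within Γρ of (1−α)δ. All points z lie within 2r of (1−α)a + αb. Within 6r of that point, dist(·,B) decreases at rate at least 1/2 in the direction b−a. Hence each of the O((r/ρ)^{d−1}) grid columns contains O(Γ) used cubes.

It follows that m(A,B) ≲ (r/r₀)^{d−1}. By separation and the covering hypothesis, O(r^{−k}) blocks have a given r. They contribute

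≲ r^{−k}(r/r₀)^{d−1} ≤ r₀^{−k} = N.

Summing over the O(log N) values of r finishes the proof. ∎

**Two Examples.** The first shows that auxiliary points can shorten a proof enormously, and that TileBoruvka obtains this saving without them.

**Proposition 6.3.** *There are planar sets with c = O(1) on which TileBoruvka takes time N(log N)^{O(1)}, while every triangle-inequality algorithm without auxiliary points evaluates at least N²/4 − 1 distances.*

*Proof.* Take the points (j,0) and (j,n²) for 1 ≤ j ≤ n, so N = 2n. The expansion constant is bounded. All distances between the rows lie in [n², n²+1/2]. Lowering any one of them to n² − 1/2 leaves a metric and forces that edge into the tree. The output contains one edge between the rows, so all other distances between them must be evaluated.

For any pair with horizontal offset j, we have γ ≥ j² − 1. All weights are at least one. A tile in (9) therefore has horizontal offset ≲ max(w(p),w(q)). By separation, each point is the lighter member of ≲ 1 such tiles in each of its ≲ 1 blocks. Thus W ≲ N. ∎

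The second example proves, for all triangle-inequality algorithms, the contention in [19] that the expansion constant alone does not control the cost.

**Proposition 6.4.** *There are arbitrarily large sets in R³ with c = O(1) and cert(S) ≥ N²/4.*

*Proof.* For 0 ≤ j < n put t_j = j/n³, x_j = (t_j, 0, t_j²/2) and y_j = (0, t_j, 1−t_j²/2). Each chain is an arithmetic progression up to distortion 1+o(1), so c = O(1). We have

|x_j−y_k|² = 1 + (t_j²+t_k²)²/4.

Hence u(x_j,y_k) = 1 and γ(x_j,y_k) ≤ n⁻⁸.

Let ρ = n⁻³/10. For large n we have ρ² > 64n⁻⁸, so (ρ,ρ) is guided by Lemma 5.4. Every certificate therefore has, for each j and k, an edge whose line passes within ρ of x_j and y_k. Such a line is almost vertical. Two points of one chain differ by an almost horizontal vector of length at least 10ρ, so a line serves only one pair. At least n² = N²/4 edges are needed. ∎

In particular, no triangle-inequality algorithm can attain the near-linear bound of [10] in R³.

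## 7. CONCLUSION

For Euclidean data of bounded expansion, in any ambient dimension, an exact minimum spanning tree can be found within a polylogarithmic factor of the size of its shortest triangle-inequality proof. Up to the same kind of factor, that size equals the tile number. It remains open to reduce the overhead to a practical level. It is also open whether a similar theorem holds for a stronger proof system, one that captures the near-linear algorithm in three dimensions.
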